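\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,fullpage,dsfont}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathds{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{{\rm e}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\mumax}{\mu_{\max}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\dnu}{\,{\rm d}\nu}

\begin{document}

\title{How many literals make random $k$-SAT quantum?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random quantum $k$-SAT becomes unsatisfiable at a much lower density than classical $k$-SAT when $k$ is large. Its forbidden vectors are entangled and in general position, and we ask whether either feature is needed. Suppose each clause forbids a product of $k$ one-qubit states, or literals, drawn independently and uniformly from a fixed set of $q$ states. For $q=2$ this is classical $k$-SAT, whose threshold is asymptotic to $2^k \ln 2$. We show that for every $q \ge 3$, as $k \to \infty$, the transition occurs between $q/(q-1)-o(1)$ and $q/(q-2)+o(1)$ times $2^k/(\e k^2)$. More generally, a fixed distribution of literals gives a threshold of order $2^k/k^2$ if and only if every literal has probability less than $1/2$. For $k=3$, three equally likely literals give unsatisfiability above density $3.293$, where classical formulas are still satisfiable. The main upper bound comes from a recursion on hypertree gadgets of increasing depth, which we control with an entropy inequality in place of genericity.
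\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of quantum $k$-SAT~\cite{bravyi} is a formula $G$ on $n$ qubits, each of whose clauses forbids one vector in the Hilbert space of $k$ of them. Its \emph{satisfying subspace} $V(G)$ is the common kernel of the projectors onto the forbidden vectors. Its \emph{rank} is $R(G)=\dim V(G)$, and it is satisfiable if $R(G)>0$. In the standard random model~\cite{laumann} there are $m=\alpha n$ independent clauses, each on a uniformly random $k$-tuple of distinct qubits, and the forbidden vectors are uniformly random. We call this the \emph{generic} model.

The classical threshold is $(1+o(1))\,2^k\ln 2$~\cite{ach-peres}. Bravyi, Moore and Russell~\cite{bmr} proved that the generic quantum threshold is smaller by at least a constant factor for large $k$, and is at most $3.594$ for $k=3$. They did so by computing the ranks of two hypertrees, the sunflower and the nosegay. Ravelomanana~\cite{rav} recently lowered these bounds to $(1+o(1))\,2^k/k$ and $1.947$. In the other direction, the quantum local lemma of Ambainis, Kempe and Sattath~\cite{aks} gives satisfiability up to density $\Omega(2^k/k^2)$.

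Our starting point is a detail of~\cite{bmr}. The rank of the $k$-uniform nosegay is computed there for \emph{separable} clause vectors, and the calculation needs only that the factors meeting at a vertex are distinct. So the gain over the classical case might owe nothing to entangled clauses. Does it even need a large supply of one-qubit states? How many does it take?

To make this precise, call a one-qubit state, up to phase, a \emph{literal}, and fix a probability distribution $\mu$ on literals. We choose the hypergraph as before, but now a clause $C$ forbids
\[
\bigotimes_{v \in C} \ket{a_{C,v}} \, ,
\]
where the literals $a_{C,v}$ are independent samples from $\mu$. Write $\mu(a)$ for the probability of the single literal $a$, and set
\[
\mumax = \max_a \mu(a) \, , \qquad c = \sum_a \mu(a)^2 \le \mumax \, .
\]
Let $\alpha^-$ be the supremum of the densities at which the formula is satisfiable with high probability, and $\alpha^+$ the infimum of those at which it is unsatisfiable with high probability. Statements about ``the threshold'' refer to both; we do not prove that they are equal.

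Applying one invertible $2\times 2$ matrix to all the literals preserves the rank. Hence the uniform distribution on any two literals is just classical random $k$-SAT. Our main result is that a third literal changes the order of the threshold.

\begin{theorem}
\label{thm:main}
Fix $\mu$ and let $k \to \infty$. If $\mumax<1/2$, then
\[
\frac{1-o(1)}{1-c} \cdot \frac{2^k}{\e k^2} \;\le\; \alpha^- \;\le\; \alpha^+ \;\le\; \frac{1+o(1)}{1-2c} \cdot \frac{2^k}{\e k^2} \, .
\]
If $\mumax \ge 1/2$, then $\alpha^- \ge 2^k/(6k)$ for all sufficiently large $k$.
\end{theorem}

For $q \ge 3$ equally likely literals we have $c=1/q$. Thus with $\ket{0}$, $\ket{1}$ and $\ket{+}$ the threshold is asymptotically between $3/2$ and $3$ times $2^k/(\e k^2)$. The order is already $2^k/k^2$ if we take a classical formula and turn each literal into $\ket{+}$ with any fixed probability in $(0,1/2)$. Our two constants agree when $\mu$ has no atoms. Otherwise there is a gap between them, which we have not closed.

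We also prove a weaker upper bound that holds for every $k\ge3$. For $k=3$ and $\mumax \le 1/3$ it gives
\[
\alpha^+ < 3.293 \, ,
\]
whereas the classical threshold is at least $3.52$~\cite{3satlower1,3satlower2}.

Generic vectors minimize the rank on a given hypergraph~\cite{laumann}. So, as a by-product, the case $c=0$ of Theorem~\ref{thm:main} bounds the generic threshold by $(1+o(1))\,2^k/(\e k^2)$. This improves on~\cite{rav} by a factor of order $k$, and has the same order as the lower bound of~\cite{aks}.

Separable clauses have been studied before. Laumann et al.~\cite{product} used them to construct satisfying product states. For $k=2$, de Beaudrap~\cite{debeaudrap} considered exactly our model, with finitely supported $\mu$, in order to find out when the rank is easy to compute; he proved unsatisfiability above density $1/(2(1-c))$. Chan and Xu~\cite{chan-xu} refute generic quantum 3-SAT at large constant density using pairs of nearly separable clauses that fail to commute at a shared qubit. Finally, the proof in~\cite{rav} contracts the satisfying subspace with one-qubit states in general position. That is not available to us, since with finitely many literals a new clause uses the very states that defined the subspace. We know of no earlier bound of the form $o(2^k)$ for a fixed finite set of literals.

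Here is the mechanism behind the upper bound. If a qubit is unconstrained, then a new literal fails on half of the satisfying subspace, counted by dimension. If instead the qubit is needed to satisfy a clause in which it has literal $b$, then it is frozen to $\ket{b^\perp}$, and every literal other than $b$ fails. This happens with probability $1-\mu(b)$. Classically that is again $1/2$, but with three equally likely literals it is $2/3$. So frozen qubits make clauses harder to satisfy, which freezes more qubits. If $\alpha=\theta 2^k/k^2$ and literals fail with probability $(1+\beta/k)/2$, a heuristic calculation on a tree gives the recursion
\begin{equation}
\label{eq:heuristic}
\beta \mapsto (1-2c)\,\theta\,\e^\beta \, ,
\end{equation}
which diverges when $(1-2c)\theta>1/\e$. For $c=0$ this is the large-$k$ form of the hard-core recursion that Sattath et al.~\cite{sattath} use for lower bounds. Our task is to show that a satisfiable random formula would have to obey~\eqref{eq:heuristic} as an inequality.

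\section{A first bound, for all $k$}
\label{sec:first}

We begin with a short argument showing where the third literal enters. It follows the strategy of Ravelomanana~\cite{rav}: the smaller the satisfying subspace is, the larger the fraction that a new clause removes. Lemma~\ref{lem:slice} takes the place of his inequality for generic contractions.

Until Section~\ref{sec:heavy} we assume that $\mumax<1/2$, and we write
\[
\lambda(a)=1-2\mu(a) \, , \qquad \gamma = \Exp_a \lambda(a) = 1-2c \, , \qquad \lambda_* = \min\{1/3,\,1-2\mumax\} \, .
\]
Let $V$ be a subspace of $(\C^2)^{\otimes n}$ and let $v$ be a qubit. The \emph{free part} of $V$ at $v$ is its largest subspace of the form $\C^2 \otimes W_v$, where the first factor is $v$. The \emph{slice} $\bra{a}_v V$ is the image of $V$ under contraction with $\bra{a}$ at $v$. Adding a clause lowers the rank by the dimension of the subspace obtained by slicing with all of its literals.

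\begin{lemma}
\label{lem:slice}
If $\dim V=R>0$, then for a uniformly random $v$ and $a \sim \mu$,
\[
\Exp \dim \bra{a}_v V \ge \frac{R}{2} \left( 1+\lambda_* \Big( 1-\frac{\log_2 R}{n} \Big) \right) .
\]
\end{lemma}

\begin{proof}
Fix $v$ and let $f_v=\dim W_v$. The kernel of $\bra{a}_v$ on $V$ has the form $\ket{a^\perp} \otimes U_a$ with $U_a \supseteq W_v$. Write $\dim U_a=f_v+x_a$. Given three distinct literals $a_1,a_2,a_3$, rescale the vectors $\ket{a_i^\perp}$ so that they sum to zero. If $u_i \in U_{a_i}$ and $\sum_i \ket{a_i^\perp} \otimes u_i=0$, then $u_1=u_2=u_3$, and this vector lies in $W_v$. Therefore $\sum_i \dim U_{a_i} \le R+f_v$, or
\[
x_{a_1}+x_{a_2}+x_{a_3} \le R-2f_v \, .
\]
Take $a_1,a_2,a_3$ to be literals with the three largest values of $x_a$, in decreasing order. With $\mu_*=\max\{\mumax,1/3\}$ we get
\[
\Exp_a x_a \le x_{a_3} + \mu_*(x_{a_1}-x_{a_3}) + \mu_*(x_{a_2}-x_{a_3}) \le \mu_* (R-2f_v) \, .
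\]
So the expected dimension of the slice at $v$ is at least $\big(R+\lambda_*(R-2f_v)\big)/2$.

It remains to show that $\sum_v 2f_v \le R \log_2 R$. The leading string of a nonzero vector is the lexicographically first string in its support. A subspace has as many leading strings as it has dimensions. Inserting either $0$ or $1$ at position $v$ in a leading string of $W_v$ gives a leading string of $V$. Thus the $R$ leading strings of $V$ span at least $\sum_v f_v$ edges of the Boolean cube. By the edge-isoperimetric inequality~\cite{hart}, $R$ strings span at most $\frac12 R\log_2 R$ edges.
\end{proof}

\begin{theorem}
\label{thm:first}
Let $\mumax<1/2$, $k \ge 3$ and $0 \le \sigma<1$. Given any formula of rank at most $2^{(1-\sigma)n}$, adding $\alpha n$ random clauses makes it unsatisfiable with high probability, provided that
\[
\alpha > \ln 2 \int_\sigma^1 \left( \frac{2^k}{(1+\lambda_* s)^k} - \frac12 \right) {\rm d}s \, .
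\]
In particular, $\alpha^+ \le 2^k \ln 2/(\lambda_*(k-1))$. If $k=3$ and $\mumax \le 1/3$, then $\alpha^+ \le \frac{19}{4}\ln 2<3.293$.
\end{theorem}

\begin{proof}
Let $p(s)=2^{-k}(1+\lambda_* s)^k$. Slicing never increases dimension. So once the rank is at most $2^{(1-s)n}$, applying Lemma~\ref{lem:slice} $k$ times shows that each further clause multiplies the expected rank by at most $1-p(s)+O(1/n)$. Fix $\delta>0$ and $s<s'\le1$. By Markov's inequality, after
\[
(1+\delta) \, \frac{(s'-s)\, n \ln 2}{-\ln(1-p(s))}
\]
more clauses the rank is less than $2^{(1-s')n}$ with high probability. Apply this along a fine partition of $[\sigma,1]$, and use $-1/\ln(1-p) \le 1/p-1/2$. At the end the rank is less than $1$. The last two claims are the case $\sigma=0$.
\end{proof}

For large $k$, Theorem~\ref{thm:first} spends most of its clauses while $s=O(1/k)$. The next three sections shorten this initial stage by a factor of $k$.

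\section{Deep nosegays}
\label{sec:gadgets}

From now on $a$ also denotes the projector $\ket{a}\bra{a}$, and $\bar a=\one-a$. We first put $\mu$ in a normal form. This is the familiar construction of the conformal barycenter~\cite{douady-earle}.

\begin{lemma}
\label{lem:balance}
If $\mumax<1/2$, then after applying a suitable invertible matrix to all literals and normalizing them, we have $\Exp_a a=\one/2$.
\end{lemma}

\begin{proof}
For $g \in {\rm SL}_2(\C)$ let $\Psi(g)=\Exp_a \ln \norm{g\ket{a}}$. Fix $p \in (\mumax,1/2)$. By compactness there is a $\delta \in (0,1)$ such that $\Pr_a[\,|\langle u | a\rangle|<\delta\,] \le p$ for every unit vector $u$. If $g$ has singular values $s \ge 1/s$ and top right singular vector $u$, then $\norm{g\ket{a}} \ge \max\{s|\langle u|a\rangle|,1/s\}$. Hence $\Psi(g) \ge (1-2p)\ln s+\ln\delta$, and $\Psi$ attains its minimum at some $g$. Differentiating $\Psi(\e^{tZ}g)$ at $t=0$ shows that the transformed literals satisfy $\Exp_a \tr (Za)=0$ for every traceless Hermitian $Z$.
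\end{proof}

This changes neither the ranks nor the probabilities of the atoms, so we assume $\Exp_a a=\one/2$ until the end of Section~\ref{sec:upper}.

\subsection{Effective literals}

In this section the hypergraph of $G$ has no cycles. The \emph{depth-$\ell$ gadget} at $v$ consists of the clauses containing a vertex at distance less than $\ell$ from $v$. At depth $0$ it is empty, and at depth $1$ it is the sunflower of~\cite{bmr}. A clause with a gadget hanging from each of its vertices generalizes their nosegay.

Let $P_\ell(v)$ project onto the satisfying subspace of the gadget, and let $F_\ell(v)$ project onto the free part of that subspace at $v$. Note that $F_\ell(v)$ acts trivially on the qubit $v$, and that $F_{\ell+1}(v) \le F_\ell(v)$. For a literal $a$ at $v$, define the \emph{effective literal}
\[
Q_\ell(v,a) = P_\ell(v) - P_\ell(v) \wedge \bar a \, ,
\]
where $\wedge$ denotes the projector onto the intersection of two ranges. The range of $aF_\ell(v)$ lies in that of $P_\ell(v)$ and is orthogonal to that of $\bar a$, while $\bar aF_\ell(v) \le P_\ell(v)\wedge \bar a$. Therefore
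\begin{equation}
\label{eq:free}
a F_{\ell+1}(v) \le Q_\ell(v,a) \, , \qquad \bar a F_{\ell+1}(v) \le P_\ell(v)-Q_\ell(v,a) \, .
\end{equation}
We also define
\[
T_\ell(v,a) = \lambda(a)\, \bar a F_{\ell+1}(v) \, .
\]
For $v \in C$, a superscript $v,C$ means that an operator is computed at $v$ in the formula $G-C$, with $a=a_{C,v}$ if it needs a literal. The operators attached in this way to different vertices of $C$ act on disjoint sets of qubits. By~\eqref{eq:free}, $P_\ell^{v,C}$, $Q_\ell^{v,C}$ and $T_\ell^{v,C}$ commute, and the last two have orthogonal ranges.

\begin{lemma}
\label{lem:gadget}
For each clause $C$ of $G$, the projector $\prod_{u \in C} Q_\ell^{u,C}$ annihilates $V(G)$. For each vertex $v$,
\begin{align}
2\Exp_a Q_{\ell+1}(v,a)-P_{\ell+1}(v) &\ge \lambda_* \big( P_{\ell+1}(v)-F_{\ell+1}(v) \big) \, , \label{eq:frozen} \\
2\Exp_a Q_{\ell+1}(v,a)-P_{\ell+1}(v) &\ge \sum_{C \ni v} T_\ell^{v,C} \prod_{u \in C-v} Q_\ell^{u,C} \, . \label{eq:grow}
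\end{align}
\end{lemma}

\begin{proof}
On the range of $P_\ell^{u,C}$, the maps $a_{C,u}$ and $Q_\ell^{u,C}$ have the same kernel. The kernel of a tensor product of linear maps depends only on the kernels of the factors. So, for states satisfying the relevant gadgets, we may replace any of the literals of $C$ by effective literals without changing the constraint. This proves the first claim.

For $C \ni v$, let $X_C=\prod_{u \in C-v}Q_\ell^{u,C}$ and $P_C=\prod_{u \in C-v}P_\ell^{u,C}$. On the range of $P_C$, the clause $C$ is equivalent to forbidding $a_{C,v}X_C$. For each set $J$ of clauses containing $v$, define
\[
E_J = \prod_{C \in J} X_C \prod_{C \ni v,\, C \notin J} (P_C-X_C) \, .
\]
These are orthogonal projectors that act trivially on $v$ and sum to $\prod_C P_C$. On the range of $E_J$, the only remaining constraint is that the qubit $v$ be orthogonal to $\ket{a_{C,v}}$ for all $C \in J$. If $J$ is nonempty, this is possible only when these literals all equal a single literal $b_J$. With sums running over such nonempty $J$, we get
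\begin{equation}
\label{eq:blocks}
F_{\ell+1}(v)=E_\emptyset \, , \qquad
P_{\ell+1}(v)=E_\emptyset+\sum_J \bar b_J E_J \, , \qquad
Q_{\ell+1}(v,a)=aE_\emptyset+\sum_{J:\, b_J \ne a} \bar b_J E_J \, .
\end{equation}
Hence the left side of~\eqref{eq:frozen} and~\eqref{eq:grow} equals $\sum_J \lambda(b_J)\, \bar b_J E_J$. Using $\lambda \ge \lambda_*$ gives~\eqref{eq:frozen}. Keeping only the singletons, for which $E_{\{C\}}=X_CF_{\ell+1}^{v,C}$, gives~\eqref{eq:grow}.
\end{proof}

\subsection{Clauses satisfied once and twice}

Informally, the right side of~\eqref{eq:grow} counts the clauses that are satisfied by $v$ alone. We would like to estimate it by deleting a clause and treating its vertices as independent. However, deleting a clause will change our state by slightly more than $k2^{-k}$, which swamps the event that the clause is satisfied exactly once. The event that it is satisfied exactly \emph{twice} has probability of order at least $k^2 2^{-k}$, and survives this error. We will estimate that event, and then flip one of the two satisfying qubits.

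Fix $\ell$ and a cutoff $K \ge 1$, and drop the subscript $\ell$ from $Q$ and $T$. For a vertex $w$ and a clause $C \ni w$, let
\[
B^{w,C} = \sum_{v \in C-w} T^{v,C} \prod_{u \in C-v-w} Q^{u,C} \, , \qquad
N(w)=\sum_{C \ni w} B^{w,C} \, , \qquad
D(w)=F_{\ell+1}(w) \, \one[N(w) \le K] \, ,
\]
where the last factor is a spectral projector. The symbol $B^{w,C}$ is defined by this formula, while $D^{w,C}$ means $D(w)$ computed in $G-C$ as before. By~\eqref{eq:blocks}, for fixed $w$ all these operators are functions of the commuting operators $P_\ell^{u,C},Q^{u,C},T^{u,C}$ with $C\ni w$ and $u\in C-w$. So they commute, they act trivially on $w$, and $D(w)$ is a projector. The error made in flipping $w$ is measured by
\[
\Omega(w) = \frac{1}{K+1} \sum_{C \ni w} (\bar a_{C,w}-a_{C,w}) \, D^{w,C} B^{w,C} \, .
\]
Finally, we attach four operators to each clause:
\begin{align*}
Y_0(C) &= \prod_{u \in C} Q^{u,C} \, , &
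Y_1(C) &= \sum_{v \in C} T^{v,C} \prod_{u \in C-v} Q^{u,C} \, , \\
Y_2(C) &= \frac12 \sum_{w \in C} \bar a_{C,w} D^{w,C} B^{w,C} \, , &
Y_3(C) &= \frac1k \sum_{w \in C} B^{w,C} \, .
\end{align*}

\begin{lemma}
\label{lem:flip}
We have $0 \le Y_i(C) \le \one$ and $\norm{\Omega(w)} \le 1$, and the partial trace of $\Omega(w)$ over $w$ is zero. Moreover,
\begin{align}
(k-1) \sum_C Y_1(C) &\ge 2\sum_C Y_2(C) - (K+1)\sum_w \Omega(w) \, , \label{eq:flip} \\
\sum_w \big( F_{\ell+1}(w)-D(w) \big) &\le \frac{k}{K} \sum_C Y_3(C) \, . \label{eq:markov}
\end{align}
\end{lemma}

\begin{proof}
The terms of $B^{w,C}$ lie between $0$ and $\one$ and have orthogonal ranges, and the same is true of $Y_1(C)$. In $2Y_2(C)$, the term for the ordered pair $(w,v)$ is at most the projector that has a factor $\bar aF_{\ell+1}$ at each of $v$ and $w$, and a factor $Q$ at the other vertices. By~\eqref{eq:free}, different unordered pairs give orthogonal projectors. This proves the bounds on the $Y_i$.

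Consider a joint eigenspace of the $D^{w,C}$ and $B^{w,C}$ for fixed $w$. If some $D^{w,C}$ equals $1$ there, then $N(w)-B^{w,C} \le K$, and so $N(w) \le K+1$. Thus $\norm{\Omega(w)} \le 1$. The partial trace vanishes because $\bar a-a$ is traceless.

By~\eqref{eq:free} we have $a_{C,w}D^{w,C} \le Q^{w,C}$, so for each clause
\[
\sum_{w \in C} a_{C,w}D^{w,C}B^{w,C} \le \sum_{w \in C} Q^{w,C}B^{w,C} = (k-1)Y_1(C) \, .
\]
Summing over $C$ gives~\eqref{eq:flip}. Summing $F_{\ell+1}(w)-D(w) \le N(w)/K$ over $w$ gives~\eqref{eq:markov}.
\end{proof}

\section{Nearly free qubits}
\label{sec:entropy}

We now justify the flip. The next lemma says that unless new clauses remove exponentially more than their share $2^{-k}$ of a subspace, a typical qubit is nearly maximally mixed and independent of the others, once a few other qubits have been discarded. This is false for classical literals, as the even-parity subspaces of disjoint pairs of qubits show.

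\begin{lemma}
\label{lem:entropy}
Let $V \ne 0$ be any subspace of $(\C^2)^{\otimes n}$, let $\rho$ be the maximally mixed state on $V$, and let $y$ be the expected fraction of $\dim V$ removed by a random clause. Choose a uniformly random set $S$ of $k-1$ qubits and a uniformly random qubit $w \notin S$. For each outcome, let $A_{S,w}$ be an operator of norm at most $1$ that acts trivially on $S$ and has zero partial trace over $w$. Then $2^ky\ge1$, and
\[
\Exp \big| \tr (\rho A_{S,w}) \big| \le \kappa \sqrt{\frac{\ln (2^k y)}{k}} \, ,
\]
where $\kappa$ depends only on $\mu$.
\end{lemma}

\begin{proof}
Let $P$ project onto $V$ and let $R=\dim V$. Let the random clause have vertices $v_1,\ldots,v_k$ and literals $a_1,\ldots,a_k$. With $\eta(M)=-\tr M \ln M$, define
\[
M_r = \bra{a_1 \cdots a_r} P \ket{a_1 \cdots a_r} \, , \qquad h_r = \frac{2^r}{R} \Exp \eta(M_r) \, .
\]
Here $M_r$ is a positive operator on the qubits other than $v_1,\ldots,v_r$. Since $\Exp a=\one/2$, averaging $2^rM_r/R$ over the literals gives the state $\rho_r$ obtained from $\rho$ by tracing out $v_1,\ldots,v_r$.

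Since $P$ is a projector, $h_0=0$. The rank of $M_k$ is the dimension removed by the clause, so its expectation is $yR$. Apply the inequality $-x\ln x \le x\ln\Lambda+1/\Lambda-x$ to the nonzero eigenvalues of $M_k$, with $\Lambda=2^ky$. This gives
\begin{equation}
\label{eq:hk}
h_k \le \ln (2^k y) \, .
\end{equation}

Next we bound the increments from below by the skew information of Wigner and Yanase~\cite{wigner-yanase}. Let $M \ge 0$ have eigenvectors $\ket{i}$ and eigenvalues $s_i$. Let $a$ be a literal on one of its qubits, and let $\ket{j}$ run over an eigenbasis of $aMa$ in the range of $a$, with eigenvalues $t_j$. If $p_{ij}=|\langle i|j\rangle|^2$, then $\sum_i p_{ij}=1$ and $\sum_i p_{ij}s_i=t_j$. Hence
\begin{align*}
\eta(\bra{a}M\ket{a})+\tr (aM\ln M)
&= \sum_{i,j} p_{ij} \Big( s_i \ln \frac{s_i}{t_j}-s_i+t_j \Big)
\ge \sum_{i,j} p_{ij} \big( \sqrt{s_i}-\sqrt{t_j} \big)^2 \\
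&= \sum_j \big\| \big(\sqrt{M}-\sqrt{t_j}\big) \ket{j} \big\|^2
\ge \norm{\bar a \sqrt{M} a}_2^2
= \frac12 \norm{[\sqrt M,a]}_2^2 \, ,
\end{align*}
where $\norm{\cdot}_2$ is the Hilbert--Schmidt norm. Averaging over $a$ gives
\[
h_{r+1}-h_r \ge \frac{2^r}{R} \Exp \norm{[\sqrt{M_r},a_{r+1}]}_2^2 \ge 0 \, .
\]
By~\eqref{eq:hk}, we have $2^ky\ge1$, and for some $r<k$ this increment is at most $\delta=\ln(2^ky)/k$. Now $\norm{[M,a]}_1 \le 2\sqrt{\tr M}\,\norm{[\sqrt M,a]}_2$. By convexity of the trace norm and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:commutator}
\Exp \norm{[\rho_r,a_{r+1}]}_1 \le \frac{2^r}{R} \Exp \norm{[M_r,a_{r+1}]}_1 \le 2\sqrt{\delta} \, .
\end{equation}

Consider the map $\mathcal{L}(Z)=\Exp_a [a,[a,Z]]$ on traceless $2 \times 2$ matrices. It satisfies $\tr Z^\dagger \mathcal{L}(Z)=\Exp_a \norm{[a,Z]}_2^2$. A nonscalar matrix commutes with at most two literals, and $\mu$ is not supported on two literals, so $\mathcal{L}$ is invertible.

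Take $w=v_{r+1}$, and let $S$ consist of the other vertices of the clause. Write $A_{S,w}=\sum_{j=1}^3 \sigma_j \otimes A_j$, where the $\sigma_j$ are the Pauli matrices on $w$ and $\norm{A_j} \le 1$. Then $A_{S,w}=\Exp_a[a,[a,A']]$, where $A'=\sum_j \mathcal{L}^{-1}(\sigma_j) \otimes A_j$ has norm bounded in terms of $\mu$ alone. Since these operators act trivially on $v_1,\ldots,v_r$,
\[
|\tr (\rho A_{S,w})| = \big| \Exp_a \tr \big( [\rho_r,a]\,[a,A'] \big) \big| \le 2\norm{A'} \, \Exp_a \norm{[\rho_r,a]}_1 \, .
\]
Together with~\eqref{eq:commutator}, this proves the lemma.
\end{proof}

\section{The upper bound for large $k$}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Fix $\mu$ with $\mumax<1/2$, and $\varepsilon>0$. For all sufficiently large $k$, the random formula of density $(1+\varepsilon)\,2^k/(\e\gamma k^2)$ is unsatisfiable with high probability.
\end{theorem}

In the proof, $o(1)$ refers to $n \to \infty$ with $k$ fixed, and $o_k(1)$ to $k \to \infty$. The notation $\Ot(\cdot)$ hides a power of $\ln k$. The bounds written with $o_k$ and $\Ot$ depend only on $\mu$ and $\varepsilon$.

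\begin{proof}
Let $G_m$ consist of the first $m$ terms of a sequence of independent random clauses $C_1,C_2,\ldots$ For $j=1,2,3$ set
\[
\theta_j=\frac{1+j\varepsilon/3}{\e\gamma} \, , \qquad m_j=\Big\lfloor \frac{\theta_j 2^k n}{k^2} \Big\rfloor \, ,
\qquad \mbox{and let} \quad \sigma=\frac{\ln^2 k}{k} \, , \quad L=\lceil \ln^2 k \rceil \, .
\]
Suppose that for some $\delta>0$ and infinitely many $n$, the formula $G_{m_3}$ is satisfiable with probability at least $2\delta$. We consider only such $n$.

\paragraph{Choosing a formula whose rank falls slowly.}
Call a formula \emph{tame} if its degrees are at most $\ln n$, and the depth-$(L+4)$ gadget is a hypertree at all but $\sqrt n$ vertices. By a first moment calculation $G_{m_2}$ is tame with high probability, and subformulas of tame formulas are tame. For our $\sigma$, the integral in Theorem~\ref{thm:first} is at most $2^k(1+\lambda_*\sigma)^{-k}=o_k(1)\,2^k/k^2$. So for large $k$ and $n$, the event
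\[
\mathcal{E} = \big\{ \mbox{$G_{m_2}$ is tame and $R(G_{m_2})>2^{(1-\sigma)n}$} \big\}
\]
has probability at least $\delta$. We condition on $\mathcal{E}$ from now on. The clauses $C_1,\ldots,C_{m_2}$ remain exchangeable.

Let $y_m=1-R(G_{m+1})/R(G_m)$. Then $\sum_{m<m_2} y_m \le \ln (2^n/R(G_{m_2})) \le \sigma n$. Let $I_m$ be the expected relative entropy of the law of $C_{m+1}$ given $G_m$, with respect to the unconditioned law of a clause. By the chain rule, $\sum_{m<m_2} I_m \le \ln (1/\delta)$. So we can choose $m \in [m_1,m_2)$ with $I_m=O(1/n)$ and
\[
\Exp y_m \le \Delta := \frac{4\sigma k^2 2^{-k}}{\theta_2-\theta_1} = \Ot(k2^{-k}) \, .
\]
Write $G=G_m$ and $G'=G_{m+1}$, and let $\rho$ and $\rho'$ be the maximally mixed states on their satisfying subspaces. Since these subspaces are nested,
\begin{equation}
\label{eq:close}
\Exp \norm{\rho-\rho'}_1 = 2\Exp y_m \le 2\Delta \, .
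\end{equation}
By Pinsker's inequality, $(G,C_{m+1})$ is within $o(1)$ in total variation of $G$ together with a \emph{fresh} clause, meaning an independent one with the unconditioned law. In particular, the quantity $y$ of Lemma~\ref{lem:entropy} for $V(G)$ satisfies $\Exp y \le \Delta+o(1)$.

\paragraph{Passing to commuting averages.}
For each $0 \le \ell \le L$ and each power of two $K$ between $1$ and $k^2$, average the operators of Section~\ref{sec:gadgets} over the vertices or the clauses of the formula. We name the averages as follows:
\[
\begin{array}{c|ccccccc}
\mbox{operator} & P_\ell(v) & F_\ell(v) & \Exp_a Q_\ell(v,a) & \Exp_a T_\ell(v,a) & D(v) & \Omega(v) & Y_i(C) \\ \hline
\mbox{average} & p_\ell & f_\ell & z_\ell & t & d & \omega & x_i
\end{array}
\]
The indices $\ell$ and $K$ are suppressed in the last four, and we include $f_{L+1}$ in the list. A term is replaced by zero if its vertex, or a vertex of its clause, has a depth-$(L+4)$ gadget that is not a hypertree.

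In a tame formula, each term acts on ${\rm polylog}(n)$ qubits, and each qubit is acted on by ${\rm polylog}(n)$ terms. So these averages are Hermitian operators of norm at most $1$ whose commutators have norm $o(1)$. They change by $o(1)$ in norm between $G$ and $G'$. Also, the proofs of Lemmas~\ref{lem:gadget} and~\ref{lem:flip} treat one vertex or clause at a time, so their inequalities hold for the averages up to errors of norm $o(1)$.

We may therefore treat the averages as classical random variables, as is usual for quantum mean-field systems~\cite{raggio-werner}. In detail, pass to a subsequence along which $m/n$ tends to some $\alpha=\theta 2^k/k^2$, with $\theta_1 \le \theta \le \theta_2$, and $\Exp \tr (\rho g)$ converges for every monomial $g$ in the averages. Consider the $C^*$-algebra of bounded sequences, indexed by $n$, of operator-valued functions of a tame formula, modulo the sequences that tend uniformly to zero. The averages commute in this algebra. Let $\Sigma$ be their joint spectrum. For a polynomial $g$, with its factors in any order, the norm of $g$ in this algebra is $\max_\Sigma |g|$. By the Riesz representation theorem there is a probability measure $\nu$ on $\Sigma$ with
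\[
\lim_{n \to \infty} \Exp \tr (\rho g) = \int g \dnu \, .
\]
A linear inequality that holds between the averages up to $o(1)$ holds at every point of $\Sigma$. Thus $z_0=1/2$ and $f_0=1$. Moreover $p_\ell=1$ and $x_0=0$ almost surely, since $\rho$ is supported in the range of each $P_\ell(v)$ and in the kernel of each $Y_0(C)$. For $\ell<L$, inequalities~\eqref{eq:frozen}, \eqref{eq:grow}, \eqref{eq:flip} and~\eqref{eq:markov} now say that, almost surely,
\begin{align}
2z_{\ell+1}-1 &\ge \lambda_*(1-f_{\ell+1}) \, , \label{eq:A} \\
k(2z_{\ell+1}-1) \ge (k-1)\alpha x_1 &\ge 2\alpha x_2-(K+1)\omega \, , \label{eq:B} \\
f_{\ell+1}-d &\le \alpha k x_3/K \, . \label{eq:C}
\end{align}

\paragraph{Old clauses look like fresh ones.}
With probability $1-o(1)$, the vertices of a fresh clause have disjoint hypertree gadgets in $G$. So the average of $Y_i$ over a fresh clause is within $o(1)$ in norm of $\hat x_i$, where
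\[
\hat x_0=z_\ell^k \, , \qquad \hat x_2=\frac{k(k-1)}{4} \, d\, t\, z_\ell^{k-2} \, , \qquad \hat x_3=(k-1)\, t\, z_\ell^{k-2} \, .
\]
We claim that
\begin{equation}
\label{eq:fresh}
\int |x_i-\hat x_i| \dnu \le 4\Delta \qquad \mbox{for $i=0,2,3$.}
\end{equation}
Let $g$ be a polynomial with $|g| \le 1$ on $\Sigma$. Using primes for operators computed in $G'$, we have
\[
\Exp \tr (\rho g x_i) \approx \Exp \tr (\rho' g' x_i') = \Exp \tr \big(\rho' g' Y_i(C_{m+1})\big) \approx \Exp \tr \big(\rho g Y_i(C_{m+1})\big) = \Exp \tr (\rho g \hat x_i)+o(1) \, .
\]
Each $\approx$ has error at most $2\Delta+o(1)$ by~\eqref{eq:close}. The first equality is exchangeability, and the second replaces $C_{m+1}$ by a fresh clause. So $|\int g\,(x_i-\hat x_i)\dnu| \le 4\Delta$. Since polynomials are dense in the continuous functions on $\Sigma$, taking the supremum over $g$ proves~\eqref{eq:fresh}.

\paragraph{Flips are cheap.}
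Next we claim that
\begin{equation}
\label{eq:cheap}
\int |\omega| \dnu = \Ot(k^{-1/2}) \, , \qquad \int |t-\gamma f_{\ell+1}/2| \dnu = \Ot(k^{-1/2}) \, .
\end{equation}
Each of these is the average over $w$ of an operator $A(w)$ of norm at most $1$ with zero partial trace over $w$. For $\omega$ this is Lemma~\ref{lem:flip}, and for the second it holds because $\Exp_a \lambda(a)\bar a$ has trace $\gamma$.

Take $g$ as before, and $S,w$ as in Lemma~\ref{lem:entropy}. Form $g_{S,w}$ by deleting from every average the terms that act on $S \cup \{w\}$. Then $\norm{g_{S,w}-g}=o(1)$, and $g_{S,w}A(w)$ has zero partial trace over $w$. It also acts trivially on $S$, except on an event of probability $o(1)$, where we replace it by zero. By Lemma~\ref{lem:entropy} and Jensen's inequality,
\[
\Big| \Exp \tr \Big( \rho g \cdot \frac1n \sum_w A(w) \Big) \Big| \le \kappa \sqrt{\frac{\ln (2^k \Delta)}{k}}+o(1) \, .
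\]
Taking the limit and then the supremum over $g$ proves~\eqref{eq:cheap}.

\paragraph{The recursion.}
There are only $\Ot(1)$ pairs $(\ell,K)$. By Markov's inequality we can therefore fix one point of $\Sigma$ at which all the almost sure statements above hold, and at which, for every $\ell$ and $K$,
\[
|x_i-\hat x_i| = \Ot(k2^{-k}) \quad (i=0,2,3) \, , \qquad |\omega|+|t-\gamma f_{\ell+1}/2| = \Ot(k^{-1/2}) \, .
\]
At this point let $\beta_\ell=k(2z_\ell-1)$. Then $\beta_0=0$, and $\beta_\ell \ge 0$ by~\eqref{eq:A}. Since $x_0=0$ we have $(2z_\ell)^k=\Ot(k)$, and hence
\begin{equation}
\label{eq:ceiling}
\beta_\ell \le 2\ln k \qquad \mbox{for all $\ell \le L$.}
\end{equation}

Fix $\ell<L$. By~\eqref{eq:A} and~\eqref{eq:ceiling} we have $f_{\ell+1}=1-o_k(1)$, so $t=\gamma/2+o_k(1)$. Let
\[
H=(2z_\ell)^{k-2}=(1-o_k(1))\,\e^{\beta_\ell} \, .
\]
Then $1 \le H \le \Ot(k)$ and $\alpha z_\ell^{k-2}=4\theta H/k^2$. Choose $K$ to be the power of two in $[k^{1/4}H,2k^{1/4}H)$, which is at most $k^2$. By~\eqref{eq:C},
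\[
0 \le f_{\ell+1}-d \le \frac{4\theta H+\Ot(1)}{K} = o_k(1) \, ,
\]
so $d=1-o_k(1)$. Now~\eqref{eq:B} gives
\[
\beta_{\ell+1} \ge 2\Big(1-\frac1k\Big)\theta H\, d\, t-\Ot(k^{-1})-H\cdot\Ot(k^{-1/4}) = (\gamma\theta-o_k(1))\,\e^{\beta_\ell} \, .
\]
This is the recursion~\eqref{eq:heuristic}. Since $\gamma\theta \ge (1+\varepsilon/3)/\e$ and $\e^{\beta-1} \ge \beta$, for large $k$ we get
\[
\beta_{\ell+1} \ge (1+\varepsilon/4)\,\e^{\beta_\ell-1} \ge \beta_\ell+\frac{\varepsilon}{4\e} \, .
\]
Thus $\beta_L \ge \varepsilon \ln^2 k/(4\e)$. This contradicts~\eqref{eq:ceiling} once $k$ is large in terms of $\mu$ and $\varepsilon$, regardless of $\delta$.
\end{proof}

\section{Two lower bounds}
\label{sec:lower}

In this section we prove the two remaining parts of Theorem~\ref{thm:main}.

\subsection{When every literal has probability less than $1/2$}

Say that two separable clauses \emph{conflict} if they have different literals at some shared vertex. The following lemma combines the quantum local lemma~\cite{aks} with the lopsided local lemma of Erd\H{o}s and Spencer~\cite{erdos-spencer}; see also~\cite{he} for the use of lopsidedness with subspaces. The clauses may have different sizes.

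\begin{lemma}
\label{lem:lopsided}
A formula of separable clauses is satisfiable if there are numbers $\xi_C \in (0,1)$ such that $2^{-|C|} \le \xi_C \prod_{C'} (1-\xi_{C'})$ for every $C$, where the product is over the clauses that conflict with $C$.
\end{lemma}

\begin{proof}
We show by induction on $|H|$ that $R(H+C) \ge (1-\xi_C)R(H)$ for every subformula $H$ and every other clause $C$. Let $H_0$ consist of the clauses of $H$ that do not conflict with $C$. Use the basis $\ket{a_{C,v}},\ket{a_{C,v}^\perp}$ at each $v \in C$. The clauses of $H_0$ are block diagonal in this basis, so $V(H_0)$ is a direct sum of $2^{|C|}$ blocks. The block forbidden by $C$ is subject to every clause of $H_0$, so it has the smallest dimension. Since $V(H) \subseteq V(H_0)$, slicing $V(H)$ by $C$ gives a subspace of the slice of $V(H_0)$. Hence
\[
R(H)-R(H+C) \le 2^{-|C|}R(H_0) \le 2^{-|C|}R(H) \prod_{C' \in H-H_0} (1-\xi_{C'})^{-1} \le \xi_C R(H) \, ,
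\]
where the middle step is the induction hypothesis.
\end{proof}

As in~\cite{aks}, vertices of unusually high degree must be handled separately, by a matching. To avoid losing a constant factor, we first enlarge the set of these vertices by a closure process of a kind that is standard for classical formulas (see e.g.~\cite{walksat}).

\begin{theorem}
\label{thm:lower}
Fix $\mu$ with $\mumax<1/2$, and $\theta>0$ with $\e\theta(1-c)<1$. For all sufficiently large $k$, the random formula of density $\alpha=\theta 2^k/k^2$ is satisfiable with high probability.
\end{theorem}

\begin{proof}
Choose a finite set $\mathcal{A}$ of literals and $\delta>0$ so that $c'=\sum_{a \in \mathcal{A}}\mu(a)^2$ satisfies $\e\theta(1-c')<1-2\delta$. Let $\pi(a)=\mu(a)$ for $a \in \mathcal{A}$, and $\pi(a)=0$ otherwise. Define
\[
\tau(a)=\frac{1-\pi(a)}{(1-c')k} \, , \qquad \xi_C=\prod_{v \in C} \frac{\e^{\tau(a_{C,v})}}{2} \, .
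\]
Then $1/(2k) \le \tau(a) \le 2/k$ and $\Exp_a \tau(a)=1/k$. The \emph{load} of $(v,a)$ is the sum of $\xi_C$ over the clauses $C \ni v$, omitting those with $a_{C,v}=a$ if $a \in \mathcal{A}$. If all clauses have size between $k-2$ and $k$, then $\xi_C=O(2^{-k})$. In that case, for large $k$, Lemma~\ref{lem:lopsided} applies whenever every load is at most $(1-\delta/2)\tau(a)$.

In the random formula, each load is a sum of independent terms of size $O(2^{-k})$, and its mean is
\[
k\alpha 2^{-k}\,(\e+o_k(1))\,(1-\pi(a)) = \big(\e\theta(1-c')+o_k(1)\big)\,\tau(a) \, .
\]
Call $v$ \emph{heavy} if the load of some $(v,a)$ exceeds $(1-\delta)\tau(a)$. There are only $|\mathcal{A}|+1$ conditions to check, so by the Chernoff bound $v$ is heavy with probability $\exp(-\Omega(2^k/k))$. Changing one clause affects at most $2k$ vertices. By Azuma's inequality, with high probability at most $8^{-k}n/2$ vertices are heavy.

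For a set $W$ of vertices, let ${\rm ex}(W)=\sum_C \max\{|C \cap W|-1,0\}$. We claim that with high probability
\begin{equation}
\label{eq:sparse}
{\rm ex}(W)<2|W| \qquad \mbox{whenever $0<|W| \le 8^{-k}n$.}
\end{equation}
Put $p=|W|/n$ and $s=1/(\alpha k^2p)$, so that $s \ge 1$ and $kps \le 1$. Each clause contributes to $\Exp s^{{\rm ex}(W)}$ a factor of at most
\[
1+\sum_{j \ge 2} \binom{k}{j}p^js^{j-1} \le 1+k^2p^2s = 1+p/\alpha \, .
\]
So $W$ violates~\eqref{eq:sparse} with probability at most $(\e/s^2)^{|W|}$. There are at most $(\e/p)^{|W|}$ sets of its size, and the sum of $(\e^2\theta^24^kp)^{|W|}$ over the relevant sizes is $o(1)$. This proves the claim.

Start with the set $B$ of heavy vertices, and repeatedly add any vertex that lies in at least four clauses meeting $B$. Each addition raises ${\rm ex}(B)$ by at least $4$. By~\eqref{eq:sparse} a nonempty $B$ cannot double in size, so at the end $|B| \le 8^{-k}n$.

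Consider the clauses with at least three vertices in $B$. By~\eqref{eq:sparse}, any $j \ge 1$ of them cover more than $j$ vertices of $B$. By Hall's theorem each such $C$ can be given its own vertex $v \in B\cap C$, and we satisfy $C$ by setting $v$ to $\ket{a_{C,v}^\perp}$. From every other clause, delete the vertices that lie in $B$. A vertex outside $B$ is not heavy and lies in at most three of the shortened clauses, so its loads are now at most $(1-\delta)\tau(a)+O(2^{-k})$. Lemma~\ref{lem:lopsided} gives a state on the complement of $B$ that satisfies all these clauses. Its tensor product with our state on $B$ satisfies the original formula.
\end{proof}

\subsection{When some literal has probability at least $1/2$}
\label{sec:heavy}

In this case we start with every qubit satisfying the popular literal, and repair the violated clauses one at a time. The idea of repairing a constant assignment is familiar from classical algorithms such as that of~\cite{fix}.

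\begin{theorem}
\label{thm:heavy}
Suppose $\mu(a_0) \ge 1/2$ for some literal $a_0$. For all sufficiently large $k$, the random formula of density $\alpha=2^k/(6k)$ has a satisfying product state with high probability.
\end{theorem}

\begin{proof}
We grow a set $B$ of vertices, initially empty. A clause is \emph{exposed} if all the vertices at which it has literal $a_0$ lie in $B$. As long as there is an exposed clause that has not been served, we serve the first one. If it has at least two vertices outside $B$, we add the first two of them to $B$ and call the clause their \emph{owner}. Otherwise we call it an \emph{orphan}.

Let $s=\lfloor n/(2k) \rfloor$. We claim that with high probability the process stops with fewer than $s$ exposed clauses. For the analysis, run it until $|B|=2s$, padding $B$ with arbitrary pairs if it stops earlier. At the start, reveal which positions of each clause carry $a_0$. Reveal the vertex in a position only when the clause is served or that vertex enters $B$. Given this history, the unrevealed vertices of the unexposed clauses are uniformly random outside $B$, independently for different clauses. So the number of exposed clauses when $|B|=2s$ has the same distribution as it would for a fixed set $B$ of that size. It is binomial, with success probability at most
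\[
\big( 1-\mu(a_0)(1-1/k) \big)^k+o(1) \le \e\, 2^{-k}+o(1) \, .
\]
Since $\e/6<1/2$, this number is less than $s$ with high probability. But reaching $|B|=2s$ without padding would require $s$ owners, so the claim follows.

Each orphan has at least $k-1$ vertices in $B$. We would like to match the orphans to distinct owners, each owning a vertex of its orphan. If Hall's condition fails, then for some $1\le j<s$ there are $j$ clauses that each have $k-1$ vertices in a common set of size $2j$. With $p=2j/n \le 1/k$, the probability of this is at most
\[
\sum_{1\le j<s} \binom{m}{j}\binom{n}{2j} (kp^{k-1})^j \le \sum_{1\le j<s} \big( 2\e^3\alpha k\,p^{k-4} \big)^j = o(1)
\]
for large $k$. So each orphan can take one vertex from a different owner, and every exposed clause then has a private vertex in $B$ with which to satisfy it. Setting all the other qubits to $\ket{a_0^\perp}$ satisfies the unexposed clauses.
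\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:heavy} together prove Theorem~\ref{thm:main}.

\section{Open questions}
\label{sec:open}

Three problems seem to us the most natural next steps.
\begin{itemize}

\item What is the right constant when $\mu$ has atoms? We expect that $1/(1-2c)$ is correct. Lemma~\ref{lem:lopsided} treats clauses that agree at a vertex as harmless to one another, while~\eqref{eq:blocks} suggests that they actually help.

\item What is the order of the threshold when $\mumax=1/2$ but $\mu$ is not classical, for instance when three literals have probabilities $1/2$, $1/4$ and $1/4$? Theorem~\ref{thm:heavy} shows only that it is at least of order $2^k/k$.

\item Where is the threshold for $k=3$ with three equally likely literals? In particular, is there a range of densities where these formulas are satisfiable, but only by entangled states?

\end{itemize}

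\end{document}
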